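\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Collapse of the Error Linear Complexity Profile of Fermat Quotient and Other Threshold Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-error linear complexity profile measures how short a linear recurrence can be if its output may miss $K$ of the first $N$ terms of a sequence. For the Fermat quotient threshold sequence, of period $p^2$, Chen, G\'omez, G\'omez-P\'erez and Tirkel gave a lower bound of order $\log N$ with $K=N/6$. We show that no improvement can go much beyond the square root of the period: changing $o(p^2)$ of the first $p^2$ terms lowers their linear complexity to at most $p^{1+o(1)}$. With any fixed positive error rate, the same construction gives $N^{o(1)}$ for the Thue--Morse and Rudin--Shapiro sequences and for the leading bit of full-period linear congruential generators modulo $N=2^w$. We also find, asymptotically, the best lower bound implied by square-root estimates for the correlation measures at a fixed error rate in $(0,1/2)$.
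\end{abstract}

\section{Introduction}

Let $\cS=(s_n)_{n\ge0}$ be a sequence over $\F_2$. Its \emph{$N$th linear complexity} $L(\cS,N)$ is the least order $L\ge 0$ of a recurrence
$$
s_{n+L}=c_{L-1}s_{n+L-1}+\dots+c_0s_n,\qquad 0\le n<N-L,
$$
with coefficients in $\F_2$. A recurrence that predicts most terms is almost as harmful as one that predicts all of them. This motivates the \emph{$K$-error linear complexity profile}
$$
L_K(\cS,N)=\min_{\cV} L(\cV,N),
$$
where $\cV$ differs from $\cS$ in at most $K$ of the first $N$ terms. For a $T$-periodic sequence there is also the \emph{periodic} $K$-error linear complexity~\cite{SM}, in which $\cV$ must be $T$-periodic too, with at most $K$ changes per period.

The \emph{correlation measure of order $k$} of Mauduit and S\'ark\"ozy~\cite{MS} is
$$
C_k(\cS,N)=\max\left|\sum_{n=0}^{U-1}(-1)^{s_{n+d_1}+\dots+s_{n+d_k}}\right|,
$$
the maximum being over $U\ge1$ and $0\le d_1<\dots<d_k\le N-U$.

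Chen, G\'omez, G\'omez-P\'erez and Tirkel~\cite{CGGT} sharpened a relation of Brandst\"atter and Winterhof~\cite{BW} between correlation and linear complexity, and applied it in the presence of errors. For the Fermat quotient threshold sequence $\cE$, of period $p^2$, their argument gives
\begin{equation}\label{eq:old}
L_{N/6}(\cE,N)\gg\log N,\qquad p^{1+\eta}\le N<p^2,
\end{equation}
for fixed $\eta>0$ and large $p$, see~\cite[Corollary~8]{CGGT}.

The periodic problem has a very different answer. Chen, Niu and Wu~\cite[Corollary~1]{CNW} proved that, if $2$ is a primitive root modulo $p^2$, the periodic $K$-error linear complexity of $\cE$ is at least $p^2-p$ for every $K<(p-1)^2/2$. One might therefore hope to replace $\log N$ in Equation~\eqref{eq:old} by nearly $N$.

In this work we show that this is impossible. For all primes $p\ge5$, all $2\le N\le p^3$ and all $0<\delta\le1/2$, we prove
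\begin{equation}\label{eq:new}
L_{\delta N}(\cE,N)\le p\cdot(1/\delta)^{C\sqrt{\log p}\,(\log\log p)^2},
\end{equation}
with an absolute constant $C$. The right side is $p^{1+o(1)}$ for fixed $\delta$, and even for $\delta=2^{-(\log p)^{1/3}}$.

Equation~\eqref{eq:new} is a case of Theorem~\ref{thm:main}, which treats the threshold sequence of any modular sequence that is polynomial on arithmetic progressions. For fixed $\delta>0$, it also gives $L_{\delta N}\le N^{o(1)}$ for several classical sequences whose linear complexity has order $N$, see Table~\ref{tab}. We know of no earlier bounds of this strength for these sequences. The nearest results are the non-rigidity theorems of Alman and Williams~\cite{AW17} and of Dvir and Liu~\cite{DL}. These lower the rank of a matrix by arbitrary changes, whereas here the matrix $(s_{i+j})$ has to remain a Hankel matrix.

Our construction gives up the original period and uses many short coprime periods instead. It borrows three ideas from circuit complexity: reading the size of a number from its residues (see~\cite{HAB}), computing a concentrated sum of $r$ terms in degree about $\sqrt r$ (see~\cite{AW15}), and Razborov's approximation of long products~\cite{R}.

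We also determine how far the method of~\cite{CGGT} can be taken. For fixed $0<\delta<1/2$, estimates $C_k(\cS,N)\le N^{1/2+o(1)}$ up to a suitable order $O(\log N)$ imply
\begin{equation}\label{eq:sharp}
L_{\delta N}(\cS,N)\ge\frac{(1-o(1))(\log N)^2}{4\log\frac1{1-2\delta}},
\end{equation}
and this is attained by sequences with $C_k\ll\sqrt{kN}(\log N)^2$ for every $k$. For the rank of matrices, lower bounds of order $(\log N)^2$ are due to Alman~\cite{A}, with an extension to pseudorandom matrices in~\cite{CR}. Our proof of Equation~\eqref{eq:sharp} likewise uses random sums of columns. What we add there is the exact constant and the matching example.

Throughout, $\log$ is the binary logarithm, $\e(x)=\exp(2\pi ix)$, and $\|x\|$ is the distance from $x$ to $\Z$. We put $\tau(x)=0$ if the fractional part of $x$ is less than $1/2$, and $\tau(x)=1$ otherwise. We often use that a member of a shift-invariant space of sequences of dimension $L$ has linear complexity at most $L$. We also use Hoeffding's inequality: a sum of $r$ independent variables, each confined to an interval of length $1$, exceeds its mean by $\lambda$ or more with probability at most $\exp(-2\lambda^2/r)$, and the same holds for the lower tail.

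\section{Threshold sequences and short periods}

We say that a real sequence $(x_n)$ has \emph{type $(M,d)$} if, for each $0\le u<M$, there is a real polynomial $f_u$ of degree at most $d$ with
$$
x_{u+kM}\equiv f_u(k)\pmod 1,\qquad k\ge0 .
$$
Integer multiples of $(x_n)$ have the same type. Our aim is to approximate $(\tau(x_n))$, and we need three lemmas. All implied constants in this section are absolute.

Let $m_1,\dots,m_r$ be the first $r$ primes. Let $W_D$ be the space spanned by the binary sequences that have a period $M\prod_{i\in I}m_i$ for some $I\subseteq\{1,\dots,r\}$ with $|I|\le D$.

\begin{lemma}\label{lem:space}
Every sequence in $W_D$ has linear complexity at most $M(1+m_1+\dots+m_r)^D$. A polynomial of degree $g$ over $\F_2$, applied termwise to sequences in $W_D$, gives a sequence in $W_{gD}$.
\end{lemma}
\begin{proof}
The space $W_D$ is shift-invariant, and its dimension is at most $M\sum_{|I|\le D}\prod_{i\in I}m_i$. It contains the constants. The product of two periodic sequences belonging to sets $I$ and $I'$ has the period belonging to $I\cup I'$.
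\end{proof}

The next lemma is the main step. We use $r$ primes to describe $x_n$, but we can locate $x_n$ roughly by combining only about $\sqrt r$ of them at a time.

\begin{lemma}\label{lem:round}
Let $(x_n)$ have type $(M,d)$, let $0<\eta\le1/2$, and suppose that $P=m_1\cdots m_r\ge100(d+1)N^d$. There are random sequences $\alpha,\beta\in W_D$, with $D\ll\sqrt{r\log(1/\eta)}$, such that for each $0\le n<N$
$$
\left\|x_n-\frac{\alpha(n)+2\beta(n)}4\right\|<\frac16
$$
with probability at least $1-\eta$. Here bits are read as the integers $0$ and $1$.
\end{lemma}
\begin{proof}
Round each coefficient of $f_u+1/8$ to a fraction with denominator $P$. Every such fraction has the form $\sum_i a_i/m_i$ with integers $a_i$. This gives polynomials $g_{u,i}\in\Z[X]$ with
$$
\left|f_u(k)+\frac18-\sum_{i=1}^r\frac{g_{u,i}(k)}{m_i}\right|\le\frac{(d+1)N^d}{P}\le\frac1{100},\qquad 0\le k<N .
$$
For $n=u+kM$ with $0\le u<M$, let $\varphi_i(n)$ be the fractional part of $g_{u,i}(k)/m_i$. Then $\varphi_i$ has period $Mm_i$.

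Let $B$ be the least power of two with $B^2\ge800\,r\ln(2/\eta)$. Choose $\xi_1,\dots,\xi_r$ independently and uniformly in $[0,1)$, and put
$$
Y_i(n)=\lfloor B\varphi_i(n)+\xi_i\rfloor,\qquad Y(n)=Y_1(n)+\dots+Y_r(n).
$$
Define the bits $\alpha(n),\beta(n)$ by $\alpha(n)+2\beta(n)\equiv\lfloor4Y(n)/B\rfloor\pmod4$.

Fix $n<N$. The $Y_i(n)$ are independent, have means $B\varphi_i(n)$, and lie in intervals of length $1$. So $|Y(n)/B-\sum_i\varphi_i(n)|<1/40$, except with probability at most $2\exp(-B^2/(800r))\le\eta$. Moreover, $\lfloor4Y(n)/B\rfloor/4$ is within $1/8$ of $Y(n)/B-1/8$. The total error is then less than $1/100+1/40+1/8<1/6$.

It remains to check that $\alpha,\beta\in W_{B/2}$. They are binary digits of $Y$, so Lucas' theorem gives
$$
\alpha(n)\equiv\binom{Y(n)}{B/4},\qquad\beta(n)\equiv\binom{Y(n)}{B/2}\pmod2 .
$$
By Vandermonde's identity,
$$
\binom{Y(n)}b=\sum_{j_1+\dots+j_r=b}\ \prod_{i=1}^r\binom{Y_i(n)}{j_i}.
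$$
In each product at most $b$ of the $j_i$ are nonzero, and the other factors equal $1$. Since $Y_i$ has period $Mm_i$, each product, reduced modulo $2$, lies in $W_b$.
\end{proof}

A rough position does not determine $\tau(x)$ when $x$ is near $0$ or $1/2$. The rough positions of $x,2x,4x,\dots$ do determine it.

\begin{lemma}\label{lem:exact}
Let $Q$ be a positive integer, $Qx\in\Z$ and $J=\lceil\log Q\rceil+1$. If the bits $\alpha_j,\beta_j$ satisfy $\|2^jx-(\alpha_j+2\beta_j)/4\|<1/6$ for $0\le j<J$, then in $\F_2$
\begin{equation}\label{eq:exact}
\tau(x)=\sum_{j=0}^{J-1}\beta_j\prod_{i<j}(1+\alpha_i).
\end{equation}
\end{lemma}
\begin{proof}
If $\alpha_j=1$, then $\tau(2^jx)=\beta_j$. If $\alpha_j=0$, then $2^jx\equiv\beta_j/2+y\pmod 1$ with $|y|<1/6$, and $\tau(y)=\tau(2y)=\tau(2^{j+1}x)$. In both cases
$$
\tau(2^jx)=\beta_j+(1+\alpha_j)\tau(2^{j+1}x).
$$
Iterating gives Equation~\eqref{eq:exact} with the extra term $\tau(2^Jx)\prod_{i<J}(1+\alpha_i)$.

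This term vanishes if some $\alpha_i$ is $1$. Otherwise $\|2^jx\|<1/3$ for $1\le j\le J$. Whenever $\|y\|$ and $\|2y\|$ are both below $1/3$, we have $\|2y\|=2\|y\|$. Hence $\|2x\|<2^{1-J}/3<1/Q$. So $2x$ is an integer, and $\tau(2^Jx)=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M,d\ge1$, $Q\ge4$ and $N\ge2$ be integers, and let $0<\delta\le1/2$. Suppose that $(x_n)$ has type $(M,d)$ and that $Qx_n\in\Z$ for all $n$. Then $\cS=(\tau(x_n))$ satisfies
$$
L_{\delta N}(\cS,N)\le M\cdot(1/\delta)^{C\sqrt{\Lambda\log\Lambda}\,(\log\log Q)^{3/2}},\qquad\Lambda=(d+1)\log N,
$$
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Take the least $r$ with $m_1\cdots m_r\ge100(d+1)N^d$. Since $i\le m_i\ll i^2$,
\begin{equation}\label{eq:r}
r\ll\Lambda/\log\Lambda,\qquad\log(1+m_1+\dots+m_r)\ll\log\Lambda .
\end{equation}
Let $J=\lceil\log Q\rceil+1$. For each $0\le j<J$, apply Lemma~\ref{lem:round} to $(2^jx_n)$ with $\eta=1/(10J)$, obtaining $\alpha_j,\beta_j$. For a fixed $n<N$, Lemma~\ref{lem:exact} applies to $x_n$ with probability at least $9/10$.

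We now shorten the products in Equation~\eqref{eq:exact}, as in~\cite{R}. Let $\ell=\lceil\log(10J)\rceil$, take new independent uniform bits $c_{h,i}$, and put
$$
w(n)=\sum_{j=0}^{J-1}\beta_j(n)\prod_{h=1}^{\ell}\Bigl(1+\sum_{i<j}c_{h,i}\,\alpha_i(n)\Bigr).
$$
If $\alpha_i(n)=0$ for all $i<j$, the $j$th product is $1$. Otherwise it is $0$, except with probability $2^{-\ell}$. Hence $w(n)\ne s_n$ with probability at most $1/10+J2^{-\ell}\le1/5$. By Lemma~\ref{lem:space}, $w\in W_{D}$ with
$$
D\ll\ell\sqrt{r\log(10J)}\ll\sqrt r\,(\log\log Q)^{3/2}.
$$

Finally, let $\cV=(v_n)$ be the termwise majority of $g$ independent copies of $w$, where $g$ is the least odd integer above $6\ln(1/\delta)$. For each $n<N$, we have $v_n\ne s_n$ with probability at most $\exp(-0.18g)\le\delta$. So some outcome has at most $\delta N$ errors. Any function of $g$ bits is a polynomial of degree at most $g$, so $\cV\in W_{gD}$. Lemma~\ref{lem:space} and Equation~\eqref{eq:r} give the bound.
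\end{proof}

\section{Higher-order correlation measure with errors}

We turn to lower bounds. The proof of~\cite[Theorem~3]{CGGT} finds two sets of shifts with the same sum. To tolerate errors we choose these sets at random, in the spirit of~\cite{A}.

\begin{lemma}\label{lem:lower}
Let $\cV=(v_n)$ be a binary sequence, $L=L(\cV,N)$, and let $z_0,\dots,z_{N-1}$ be complex numbers of modulus $1$ with $|\sum_{n<N}(-1)^{v_n}z_n|\ge\rho N$. Let $t$ and $H\le\rho N$ be positive integers, and let $\varepsilon\ge0$. Suppose that
$$
\left|\sum_{n=0}^{N-H}\ \prod_{a\in A}z_{n+a}\prod_{b\in A'}\overline{z_{n+b}}\right|\le\varepsilon N
$$
for all distinct $t$-element sets $A,A'\subseteq\{0,\dots,H-1\}$. Then
$$
(\rho-H/N)^{2t}\le\varepsilon+t^2/H+2^L\,t!/H^t .
$$
\end{lemma}
\begin{proof}
By the recurrence, the vectors $\vec v_h=(v_{n+h})_{0\le n\le N-H}$, for $0\le h<H$, span a space of dimension at most $L$. Choose $a=(a_1,\dots,a_t)$ uniformly in $\{0,\dots,H-1\}^t$, and let $\sigma=\sum_i\vec v_{a_i}$. Then choose $b$ uniformly among the tuples with the same sum $\sigma$. Thus $b$ is also uniform, and $a,b$ are independent given $\sigma$.

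Put $w_n=(-1)^{v_n}z_n$ and $\mu_n=H^{-1}\sum_{h<H}w_{n+h}$. By Cauchy--Schwarz,
$$
|\mu_n|^{2t}=\Bigl|\E\prod_iw_{n+a_i}\Bigr|^2\le\E\,\Bigl|\E\Bigl(\prod_iw_{n+a_i}\Bigm|\sigma\Bigr)\Bigr|^2=\E\prod_iz_{n+a_i}\overline{z_{n+b_i}},
$$
where the signs cancel because $a$ and $b$ have the same sum. Add over $0\le n\le N-H$ and divide by $N$. Since $|\sum_n\mu_n|\ge\rho N-H$, convexity shows that the left side is at least $(\rho-H/N)^{2t}$.

The right side is at most $\varepsilon$ plus the probability of two exceptional events. One is that $a$ or $b$ has a repeated entry, which has probability at most $t^2/H$. The other is that $b$ is a rearrangement of $a$. Given $\sigma$, this has probability at most $t!\,H^{-t}/\Pr(\sigma)$, and $\sigma$ takes at most $2^L$ values.
\end{proof}

For $z_n=(-1)^{s_n}$, the resulting bound is asymptotically exact.

\begin{theorem}\label{thm:sharp}
Fix $0<\delta<1/2$, put $\rho=1-2\delta$ and $\kappa=1/(4\log(1/\rho))$, and let $N\to\infty$. The sequence $\cS$ may depend on $N$.
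\begin{itemize}
\item[(a)] If $\max_{k\le2\kappa\log N}C_k(\cS,N)\le N^{1/2+o(1)}$, then
$$L_{\delta N}(\cS,N)\ge(\kappa-o(1))(\log N)^2.$$
\item[(b)] There is $\cS$ with $C_k(\cS,N)\ll_\delta\sqrt{kN}(\log N)^2$ for all $1\le k\le N$ and
$$L_{\delta N}(\cS,N)\le(\kappa+o(1))(\log N)^2.$$
\end{itemize}
\end{theorem}
\begin{proof}
(a) Fix $0<\eta<1$. Apply Lemma~\ref{lem:lower} to any $\cV$ with at most $\delta N$ errors, taking $z_n=(-1)^{s_n}$, $H=\lfloor N/\log N\rfloor$ and $t=\lfloor(1-\eta)\kappa\log N\rfloor$. The sums in the lemma are correlations of order at most $2t$, so we may take $\varepsilon=N^{-1/2+o(1)}$. Also $(\rho-H/N)^{2t}\gg_\delta N^{-(1-\eta)/2}$. For large $N$ we get $2^Lt!/H^t\ge1/N$, so $L\ge t\log(H/t)-\log N$. As $\eta$ is arbitrary, the claim follows.

(b) We add noise to a word of a dual BCH code. The code controls the small orders, and the noise damps the large ones, as in~\cite{HLV}. Let $m=\lceil\log(N+1)\rceil$ and $t=\lceil\kappa\log N\rceil$, and let $\omega$ generate $\F_{2^m}^*$. The sequence $\cV$ given by
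$$
v_n=\Tr\Bigl(\sum_{j=1}^t\omega^{(2j-1)n}\Bigr)
$$
has linear complexity at most $tm=(\kappa+o(1))(\log N)^2$.

For $k\le2t$ and $0\le d_1<\dots<d_k<N$, we have $\sum_iv_{n+d_i}=\Tr G(\omega^n)$, where
$$
G(X)=\sum_{j=1}^t\Bigl(\sum_{i=1}^k\omega^{(2j-1)d_i}\Bigr)X^{2j-1}.
$$
If $G$ were zero, squaring would show that the first $2t$ power sums of the distinct nonzero elements $\omega^{d_i}$ vanish, which a Vandermonde determinant excludes. So $G$ has odd degree below $2t$. Weil's bound~\cite[Chapter~II]{Sch} then gives $|\sum_{x\ne0}\chi(x)(-1)^{\Tr G(x)}|\le2t\,2^{m/2}$ for every multiplicative character $\chi$. Completing the sums over $n$ costs a factor $O(\log N)$, so
\begin{equation}\label{eq:bch}
C_k(\cV,N)\ll_\delta\sqrt N(\log N)^2,\qquad k\le2t .
\end{equation}

Obtain $\cS$ by flipping each $v_n$ independently with probability $\delta-1/\log N$. With probability $1-o(1)$, at most $\delta N$ of the first $N$ terms are flipped. The signs $Z_n=(-1)^{s_n+v_n}$ have mean $\theta=\rho+2/\log N$, and
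$$
\prod_{i=1}^kZ_{n+d_i}=\theta^k+\sum_{j=1}^k\theta^{k-j}\,(Z_{n+d_j}-\theta)\prod_{i<j}Z_{n+d_i}.
$$
Multiply by $(-1)^{v_{n+d_1}+\dots+v_{n+d_k}}$ and add over $n<U$. For each $j$, the coefficient of $\theta^{k-j}$ in the second term is a martingale in $U$ with increments bounded by $2$. By Azuma's inequality, its modulus exceeds $8\sqrt{kN\ln N}$ with probability at most $2N^{-8k}$. There are at most $N^{k+2}$ choices of $j,U,d_1,\dots,d_k$. So with probability $1-o(1)$, for all $k$ at once,
$$
C_k(\cS,N)\le\theta^kC_k(\cV,N)+\frac{8\sqrt{kN\ln N}}{1-\theta}.
$$
For $k\le2t$ we use Equation~\eqref{eq:bch}. For $k>2t$, the first term is at most $\theta^{2t}N\ll_\delta\sqrt N$.
\end{proof}

At the error rate $1/6$ considered in~\cite{CGGT}, the constant is $\kappa=0.427\ldots$

\section{Some applications}

\textbf{Fermat quotients}.
For a prime $p\ge5$, let $q_p(n)$ be the residue of $(n^{p-1}-1)/p$ modulo $p$ if $p\nmid n$, and $0$ otherwise. The threshold sequence is $\cE=(\tau(q_p(n)/p))$. The binomial theorem gives
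\begin{equation}\label{eq:fermat}
q_p(u+kp)\equiv q_p(u)-ku^{-1}\pmod p,\qquad p\nmid u .
\end{equation}

\begin{cor}\label{cor:fermat}
Equation~\eqref{eq:new} holds for $2\le N\le p^3$ and $0<\delta\le1/2$. For fixed $0<\delta<1/2$ and $0<\eta\le1$, large $p$ and $p^{1+\eta}\le N\le p^3$, we have
$$
(\log p)^2\ll_{\delta,\eta}L_{\delta N}(\cE,N)\le p^{1+o(1)}.
$$
\end{cor}
\begin{proof}
By Equation~\eqref{eq:fermat}, $x_n=q_p(n)/p$ has type $(p,1)$. Theorem~\ref{thm:main} with $Q=p$ gives the upper bounds.

For the lower bound, let $z_n=\e(hx_n)$ with $p\nmid h$. Let $A\ne A'$ be subsets of $\{0,\dots,p-1\}$ with at most $t$ elements each, and let $U\le N$. We claim that
\begin{equation}\label{eq:sum}
\sum_{n<U}\ \prod_{a\in A}z_{n+a}\prod_{b\in A'}\overline{z_{n+b}}\ll t\,(N/p+p\log p)\ll tNp^{-\eta}\log p .
\end{equation}
Split the sum into classes $n\equiv u\pmod p$. At most $2t$ classes have $p\mid u+a$ for some $a\in A\cup A'$, and we bound these trivially. Each other class gives a geometric series with ratio $\e(-hR(u)/p)$, where
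$$
R(u)=\sum_{a\in A}(u+a)^{-1}-\sum_{b\in A'}(u+b)^{-1}\in\F_p .
$$
This rational function has degree between $1$ and $2t$, so it takes each value at most $2t$ times. These classes thus contribute at most $2t(N/p+1+\sum_{c=1}^{p-1}\|c/p\|^{-1})$, which proves the claim.

The case $A=\{0\}$, $A'=\emptyset$ and Weyl's criterion show that $x_0,\dots,x_{N-1}$ become uniformly distributed modulo $1$ as $p\to\infty$. Let $F=(-1)^\tau$, and fix a partial sum $G$ of its Fourier series with $\int_0^1|F-G|<(1-2\delta)/3$. Note that $G$ has no constant term. For large $p$, the average of $|F-G|$ over the $x_n$ is at most $(1-2\delta)/2$. Hence any $\cV$ with at most $\delta N$ errors has
$$
\Bigl|\sum_{n<N}(-1)^{v_n}G(x_n)\Bigr|\ge(1-2\delta)N/2 .
$$
So some frequency $h\ne0$ of $G$ has $|\sum_{n<N}(-1)^{v_n}\e(hx_n)|\ge\rho N$, where $\rho\in(0,1)$ depends only on $\delta$.

Apply Lemma~\ref{lem:lower} with $H=p$ and $t=\lfloor c\log p\rfloor$, where $c=\eta/(4\log(2/\rho))$. Its left side is at least $(\rho/2)^{2t}\ge p^{-\eta/2}$. By Equation~\eqref{eq:sum}, $\varepsilon+t^2/H=o(p^{-\eta/2})$. Therefore $2^L\ge p^{t-1}/t!$, and $L\gg(\log p)^2$.
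\end{proof}

The upper bound used only the relation~\eqref{eq:fermat}. Among sequences that obey this relation, its exponent is exact. For $b=(b_1,\dots,b_{p-1})\in\{0,1\}^{p-1}$ and $b_0=0$, let $\cE_b$ be the threshold sequence obtained on replacing $q_p(n)$ by $q_p(n)+b_{n\bmod p}\,(p+1)/2$. Equation~\eqref{eq:fermat} is unaffected.

\begin{theorem}\label{thm:family}
Fix $0<\delta<1/2$ and let $N=p^2\to\infty$. For all but a proportion $o(1)$ of the vectors $b$,
$$
p\ll_\delta L_{\delta N}(\cE_b,N)\le p^{1+o(1)}.
$$
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bound for every $b$. For $1\le u<p$, the values $q_p(u+kp)$ with $0\le k<p$ cover all residues. Adding $(p+1)/2$ changes the threshold bit of every residue except $(p-1)/2$. So, for a fixed $\cV$ and a random $b$, the numbers of errors in these $p-1$ classes are independent, lie in $[0,p]$, and have mean at least $(p-1)/2$. By Hoeffding's inequality, their total is at most $\delta p^2$ with probability at most $2^{-cp}$, for some $c=c(\delta)>0$ and large $p$. At most $4^L$ words of length $N$ have linear complexity at most $L$. A union bound with $L=\lfloor cp/4\rfloor$ completes the proof.
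\end{proof}

\textbf{Linear congruential generators}.
Let $y_{n+1}\equiv ay_n+b\pmod{2^w}$, with $a$ odd and $w\ge2$. Let $\mathcal G=(\tau(y_n/2^w))$ be the sequence of leading bits.

If the generator has full period $T=2^w$, the second half of a period of $\mathcal G$ is the complement of the first. A $T$-periodic binary sequence of linear complexity at most $T/2$ has period $T/2$. This gives the familiar fact that the periodic $K$-error linear complexity of $\mathcal G$ exceeds $T/2$ for all $K<T/2$. In contrast, the profile is $T^{o(1)}$ at any fixed positive error rate.

\begin{cor}
For fixed $0<\delta\le1/2$ and all $2\le N\le4^w$,
$$
\log\bigl(1+L_{\delta N}(\mathcal G,N)\bigr)\ll_\delta w^{2/3}(\log w)^2 .
$$
\end{cor}
\begin{proof}
Put $s=\lceil w^{2/3}\rceil$, $M=2^s$, $d=\lceil w/s\rceil$ and $\Delta y_n=y_{n+M}-y_n$. Since $\Delta y_{n+M}\equiv a^M\Delta y_n\pmod{2^w}$ and $2^s\mid a^M-1$, we have
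$$
\Delta^{d+1}y_n\equiv(a^M-1)^d\Delta y_n\equiv0\pmod{2^w}.
$$
By Newton's interpolation formula, $(y_n/2^w)$ has type $(M,d)$. Theorem~\ref{thm:main} applies with $Q=2^w$ and $\Lambda\ll w^{4/3}$.
\end{proof}

\textbf{Polynomial threshold sequences}.
Mauduit, Rivat and S\'ark\"ozy~\cite{MRS} proposed the sequence $\mathcal P=(\tau(f(n)/p))$, for $f\in\F_p[X]$ of degree $d$, and bounded its correlation measures of order less than $d$.

\begin{cor}
For fixed $\delta,\eta>0$ and $1\le d\le(\log p)^{1-\eta}$, we have $L_{\delta p}(\mathcal P,p)\le p^{o(1)}$.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:main} with $M=1$, $Q=N=p$ and $\Lambda\le2(\log p)^{2-\eta}$.
\end{proof}

\textbf{Thue--Morse and Rudin--Shapiro sequences}.
If $\epsilon_0,\epsilon_1,\dots$ are the binary digits of $n$, the $n$th terms of these sequences are $\sum_j\epsilon_j$ and $\sum_j\epsilon_j\epsilon_{j+1}$ modulo $2$. M\'erai and Winterhof~\cite{MW} showed that both have $N$th linear complexity of order $N$. Our bound also covers their subsequences along squares and other polynomial values.

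\begin{cor}
Fix $0<\delta\le1/2$ and a nonconstant $f\in\Z[X]$ with $f(n)\ge0$ for $n\ge0$. Let $s_n$ be the term of index $f(n)$ of the Thue--Morse or the Rudin--Shapiro sequence. For large $N$,
$$
\log\bigl(1+L_{\delta N}(\cS,N)\bigr)\ll_{\delta,f}\sqrt{\log N}\,(\log\log N)^3 .
$$
\end{cor}
\begin{proof}
For $n<N$, the number $f(n)$ has at most $J\ll_f\log N$ digits, and digit $j$ is $\tau(f(n)/2^{j+1})$. Apply Theorem~\ref{thm:main} to each digit, with $M=1$, $Q=2^J$ and error rate $\delta/J$. The approximations lie in shift-invariant spaces of dimension at most $L_0$, where $\log L_0\ll\sqrt{\log N}(\log\log N)^3$. Substituting them for the digits causes at most $\delta N$ errors. The resulting sequence lies in a shift-invariant space of dimension at most $JL_0^2$.
\end{proof}

Table~\ref{tab} sets the new bounds beside the earlier ones.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|c|c|c|c|}
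\hline
Sequence & $N$ & No errors & Periodic errors & $L_{\delta N}$ at most\\
\hline
Fermat quotient & $2p^2$ & $\ge p^2-p$ & $\ge p^2-p$ & $N^{1/2+o(1)}$\\
Congruential & $2^{w+1}$ & $>N/4$ & $>N/4$ & $2^{(\log N)^{2/3+o(1)}}$\\
Thue--Morse & large & $\gg N$ & -- & $2^{(\log N)^{1/2+o(1)}}$\\
Rudin--Shapiro & large & $\gg N$ & -- & $2^{(\log N)^{1/2+o(1)}}$\\
\hline
\end{tabular}
\caption{Linear complexity at a fixed error rate $0<\delta<1/2$. The lower bounds assume that $2$ is a primitive root modulo $p^2$ in the first row, and full period in the second.}
\label{tab}
\end{table}

\section{Conclusions}

Stability of the linear complexity under periodic changes does not prevent a sequence from being close to the output of a much shorter linear register. Our bounds are asymptotic and their constants are large, so we do not claim a practical attack.

For the Fermat quotient threshold sequence, the bound of~\cite{CGGT} can be raised to order $(\log p)^2$, and it cannot be raised above $p^{1+o(1)}$. We have not closed this gap for $\cE$ itself. Theorem~\ref{thm:family} shows that the upper exponent is correct for almost all the sequences $\cE_b$. Theorem~\ref{thm:sharp} shows that square-root estimates for the correlation measures, even of every order, cannot by themselves give more than order $(\log N)^2$.

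\end{document}
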